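# Exact Worst-Case Rates for Norm-Ratio Extrapolation, with Application to a Quadratic on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hamaker accelerated the normalized gradient iteration for maximizing a positive definite quadratic on the sphere by a heuristic extrapolation that uses only the ratio of two step lengths. Suppose the largest eigenvalue is at most $c<1$ times the multiplier at the maximizer. The extrapolated iteration is shown to converge locally, with worst-case factor per cycle exactly $r^2/(1-r)$, where $r=(c-2+\sqrt{c^2+4})/2$. The constant and the radius of convergence have bounds that are independent of the dimension and are powers of $1-c$ as $c\to1$. A modified rule with $m$ evaluations per cycle attains the Chebyshev factor of degree $m$ without knowledge of $c$. On affine iterations with a symmetric matrix and spectrum in $[0,c]$, this factor is optimal among continuous restarted extrapolations that respect scaling and reflections. For a symmetric derivative with spectrum in $(-1,1)$, as arises in minimization, Hamaker's rule loses stability when the least eigenvalue passes $-(\sqrt3-1)/2$.

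**Keywords:** constrained optimization, quadratic functions, vector extrapolation, worst-case rate, Chebyshev polynomials.

## 1. Introduction and Preliminaries

Consider the maximization of $f(x)=\frac12x^tAx+b^tx$ over the unit sphere $S^{n-1}$, where $A$ is symmetric and positive definite with largest eigenvalue $\lambda_1$. A maximizer $w$ satisfies $Aw+b=\mu w$ with $\mu\ge\lambda_1$. The iteration

$$T(x)=\frac{Ax+b}{|Ax+b|}$$

was studied in [Hamaker, 2009]. When $\mu>\lambda_1$ it converges near $w$ with factor at most $\lambda_1/\mu$. That paper also proposed replacing $x$ by the normalization of

$$\frac{(1+r)T^2(x)-r(r+2)T(x)+r^2x}{1-r},\qquad r=\frac{|T^2(x)-T(x)|}{|T(x)-x|},\tag{1}$$

and repeating. The formula performed well for maximization and sometimes failed for a companion minimization algorithm. Its convergence was not proved, and a single cycle can multiply a component of the error by nearly $1/(1-r)$.

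The question treated here is how much (1) is guaranteed to gain, and whether another formula using the same information could gain more. Theorems 1 and 3 give the exact worst-case rate, Theorem 2 gives an optimal formula, and Theorem 4 locates the loss of stability in minimization.

Extrapolation from an estimated ratio goes back to Aitken and to [Lyusternik, 1947]; see [Sidi, 2017] for the later vector methods. On a linear problem, (1) is a nonmonotone gradient method. Linear convergence of many such methods, without sharp factors, follows from an induction over the eigenvalues [Dai, 2003]. Contraction in a weighted norm was used for a related method in [Raydan and Svaiter, 2002]. The closest sharp result is [Yang and Yuan, 2026], which determines the worst-case asymptotic factor of the Barzilai–Borwein method, including in Hilbert space. Rates for restarted Anderson acceleration of depth one are studied in [Krzysik, De Sterck, Smith, 2025]. These rate results do not cover (1). The proof below uses a product of two norms, and gives a bound at the sharp factor itself with a dimension-free polynomial constant.

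It is convenient to treat (1) as one of a family. Let $G$ be a fixed-point iteration and let $m\ge2$. Given nodes $r=z_1(r)\ge\dots\ge z_m(r)\ge0$, put

$$p_r(\sigma)=\prod_{j=1}^m\frac{\sigma-z_j(r)}{1-z_j(r)}=\sum_{j=0}^m a_j(r)\sigma^j,\qquad 0\le r<1.$$

One *cycle* replaces $x$ by $\sum_j a_j(r)G^j(x)$, where $r=|G^2(x)-G(x)|/|G(x)-x|$. On the sphere the result is normalized. A fixed point of $G$ is left unchanged. A *ratio rule* will mean one of the following choices.

- **(H)** $m=2$ and $z_2=r/(1+r)$. This is (1).
- **(S)** $z_j=\kappa_jr$, with constants $1=\kappa_1>\kappa_2\ge\dots\ge\kappa_m\ge0$. The case $m=2$, $\kappa_2=0$ is Lyusternik's formula.

For every ratio rule, $p_r$ increases from $0$ to $1$ on $[r,1]$. The nodes other than $z_1$ stay away from $1$, so there is an $L\ge1$, depending only on the rule, with

$$|p_r(\sigma)|\le L\,\frac{|\sigma-r|}{1-r},\qquad |\sigma|\le1.\tag{2}$$

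Let $M(r)=\max_{0\le\sigma\le r}|p_r(\sigma)|$. For (S), scaling shows that $M(r)$ is a positive constant times $r^m/\prod_j(1-\kappa_jr)$. For (H),

$$p_r(\sigma)=\frac{(\sigma-r)((1+r)\sigma-r)}{1-r}$$

has minimum $-r^4/(4(1-r^2))$, and so $M(r)=p_r(0)=r^2/(1-r)$.

In both cases $M$ increases from $0$ to $\infty$. For $0<c<1$, the value $p_r(c)$ decreases from $c^m$ to $0$ as $r$ runs over $[0,c]$. Hence there is a unique $r_*\in(0,c)$ at which the two agree. Define

$$\rho(c)=M(r_*)=p_{r_*}(c)<c^m.\tag{3}$$

For (H), the equation $p_r(0)=p_r(c)$ says that $c$ is the sum of the nodes. Thus

$$\rho_H(c)=\frac{r_*^2}{1-r_*},\qquad r_*=\frac{c-2+\sqrt{c^2+4}}{2}.\tag{4}$$

**Lemma 1** *Fix a ratio rule and $c_0\in(0,1)$. There is a $\delta\in(0,1)$ such that, for each $c\in[c_0,1)$, some $\theta\in(0,1)$ satisfies*

$$\max(M(r),\delta)^\theta\,\max(p_r(c),\delta)^{1-\theta}\le\rho(c),\qquad 0\le r\le c.\tag{5}$$

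Proof: For $0<r<c$, let $X=\log M(r)$ and $Y=\log p_r(c)$, and write $-Y'/X'=(1-c)Q(r,c)$, with primes denoting derivatives in $r$. The first step is to show that $Q$ increases with $r$.

For (H), differentiation gives

$$Q=\frac r{2-r}\left(\frac1{c-r}+\frac{1-r}{c-(1-c)r}\right).$$

The expression in parentheses has derivative

$$\frac1{(c-r)^2}+\frac{1-2c}{(c-(1-c)r)^2},$$

which is positive because $1-2c>-1$ and $0<c-r<c-(1-c)r$.

For (S), let $\omega_j=1/(1-\kappa_jr)$ and $\phi_j=\kappa_jr/(c-\kappa_jr)$. Then $rX'=\sum\omega_j$ and $-rY'=(1-c)\sum\omega_j\phi_j$. Therefore $Q=\sum\omega_j\phi_j/\sum\omega_j$ and

$$Q'=\frac{\sum\omega_j\phi_j'}{\sum\omega_j}+\frac{\sum_{i<j}\omega_i\omega_j(\phi_i-\phi_j)(\kappa_i\omega_i-\kappa_j\omega_j)}{(\sum\omega_j)^2}.$$

This is positive, since both $\phi_j$ and $\kappa_j\omega_j$ increase with $\kappa_j$.

Now define $\theta$ by $\theta/(1-\theta)=(1-c)Q(r_*,c)$. The derivative of $\theta X+(1-\theta)Y$ is positive before $r_*$ and negative after it. Hence $M(r)^\theta p_r(c)^{1-\theta}\le\rho$ on $[0,c]$. Since $p_r(c)\le1$ and $M(r)\le M(c)$, inequality (5) follows provided

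$$\delta\le\min\left\{\rho^{1/\theta},\ \left(\rho M(c)^{-\theta}\right)^{1/(1-\theta)}\right\}.$$

It remains to bound this minimum below. The root $r_*$ of $M(r)=p_r(c)$ is simple and less than $c$, also when $c=1$. So $r_*$, $\rho$ and $\theta$ are smooth functions of $c\in(0,1]$. Moreover $\rho(1)=1$, and $\theta/(1-c)$ has a positive limit at $c=1$. Consequently $\rho^{1/\theta}$ has a positive limit there. Also $M(c)^\theta\to1$, since $M(c)$ is of order $1/(1-c)$. The minimum is thus bounded away from zero on $[c_0,1)$. □

## 2. Acceleration

Let $B$ be symmetric with $\|B\|\le c<1$ and eigenvalues $\sigma_i$. Coordinates will refer to an orthonormal eigenbasis. For $d\ne0$, put

$$r=\frac{|Bd|}{|d|},\qquad u_i=1-\sigma_i^2,\qquad \bar u=1-r^2=\frac{\sum u_id_i^2}{|d|^2}.$$

Let $d_{\le\beta}$ be the vector obtained by retaining only the coordinates with $u_i\le\beta$, and define $d_{\ge\beta}$ similarly. For $K\ge1$, introduce the norms

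$$\|d\|_+=\sup_{\beta>0}\beta^{-K}|d_{\le\beta}|,\qquad \|d\|_-=\sup_{\beta>0}\beta^{K}|d_{\ge\beta}|.$$

Because $1-c\le u_i\le1$,

$$(1-c)^K|d|\le\|d\|_-\le|d|\le\|d\|_+\le(1-c)^{-K}|d|.\tag{6}$$

The next lemma shows that, for large $K$, eigenvalues of modulus appreciably below $r$ cannot increase the first norm, and those appreciably above $r$ cannot increase the second.

**Lemma 2** *Let $q>1$ and $K\ge1$ satisfy $q^{2K}\ge2$, and put $\varepsilon=q^{2-K}(1-1/q)^{-1/2}$. Suppose that a polynomial $p$ satisfies*

1. *$|p(\sigma_i)|\le\Gamma\max(1,u_i/\bar u)$ for all $i$;*
2. *$|p(\sigma_i)|\le P_+$ when $u_i\le q^2\bar u$;*
3. *$|p(\sigma_i)|\le P_-$ when $u_i\ge q^{-2}\bar u$.*

*Then $\|p(B)d\|_\pm\le\max(P_\pm,2\varepsilon\Gamma)\,\|d\|_\pm$.*

Proof: Write $d'=p(B)d$. Markov's inequality gives $|d_{\le q\bar u}|^2\ge(1-1/q)|d|^2$, and hence

$$\bar u^{-K}|d|\le q^K(1-1/q)^{-1/2}\|d\|_+.$$

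For $\beta\le q^2\bar u$, condition 2 gives $\beta^{-K}|d'_{\le\beta}|\le P_+\|d\|_+$. For $\beta>q^2\bar u$, condition 1 gives

$$\beta^{-K}|d'_{\le\beta}|\le\Gamma(\beta/\bar u)^{1-K}\bar u^{-K}|d|\le\varepsilon\Gamma\|d\|_+.$$

This proves the assertion for the first norm.

For the second, let $\gamma=\bar u/q$. Then

$$q\gamma|d|^2=\int_0^\infty|d_{\ge\beta}|^2\,d\beta\le\gamma|d|^2+\gamma^{1-2K}\|d\|_-^2,$$

so $\bar u^K|d|\le q^K(q-1)^{-1/2}\|d\|_-$. For $\beta\ge q^{-2}\bar u$, condition 3 gives $\beta^K|d'_{\ge\beta}|\le P_-\|d\|_-$. For smaller $\beta$, splitting the coordinates at $u_i=\bar u$ gives

$$\beta^K|d'_{\ge\beta}|\le q^{-2K}\bar u^K\left(P_-|d_{\ge\bar u}|+\Gamma|d|\right)\le\left(\tfrac12P_-+\varepsilon\Gamma\right)\|d\|_-.$$

The last factor is at most $\max(P_-,2\varepsilon\Gamma)$. □

From here on, $x^k$ denotes the result of $k$ cycles.

**Theorem 1** *Fix a ratio rule and $c_0\in(0,1)$. There is a $K_1$, depending only on these, with the following property. Let $c\in[c_0,1)$, and let $G(x)=w+B(x-w)$ on $R^n$, where $B$ is symmetric with spectrum in $[0,c]$. Then for every $x^0$ and every $k$,*

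$$|x^k-w|\le(1-c)^{-K_1}\rho(c)^k\,|x^0-w|.$$

*For every $c\in(0,1)$ there is such a problem with $n=2$, and an $x^0\ne w$, for which $|x^k-w|=\rho(c)^k|x^0-w|$ for all $k$.*

Proof: Let $d=G(x)-x=(B-I)(x-w)$. A cycle computes $r=|Bd|/|d|\le c$ and replaces $d$ by $p_r(B)d$.

Condition 1 of Lemma 2 holds for $p_r$ with $\Gamma=2L$. Indeed $|p_r(\sigma_i)|\le1$ when $\sigma_i\ge r$. When $\sigma_i<r$, (2) gives

$$|p_r(\sigma_i)|\le L\frac{1-\sigma_i}{1-r}\le 2L\frac{u_i}{\bar u}.$$

Take $\delta$ from Lemma 1, and choose $q>1$ with $3L\sqrt{q^2-1}\le\delta$. Suppose that $q^{-2}\le u_i/\bar u\le q^2$. Then $|\sigma_i^2-r^2|\le(q^2-1)(1-r^2)$. It follows that $|\sigma_i-r|/(1-r)$ is at most $3(q^2-1)$ if $r\ge\frac12$, and at most $2\sqrt{q^2-1}$ if $r\le\frac12$. In either case (2) yields $|p_r(\sigma_i)|\le\delta$.

Thus Lemma 2 applies with $P_+=\max(p_r(c),\delta)$ and $P_-=\max(M(r),\delta)$. Choose $K$ so large that $q^{2K}\ge2$ and $4L\varepsilon\le\delta$. This choice depends only on the rule and $c_0$, and it gives

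$$\|p_r(B)d\|_+\le\max(p_r(c),\delta)\|d\|_+,\qquad \|p_r(B)d\|_-\le\max(M(r),\delta)\|d\|_-.\tag{7}$$

By (5), each cycle multiplies

$$V(d)=\|d\|_-^{\theta}\,\|d\|_+^{1-\theta}$$

by at most $\rho(c)$. Then (6) gives $|d^k|\le(1-c)^{-K}\rho^k|d^0|$. Since $(1-c)|x-w|\le|d|\le|x-w|$, the bound holds with $K_1=K+1$.

For the last assertion, choose $\sigma_*\in[0,r_*)$ with $|p_{r_*}(\sigma_*)|=M(r_*)$. Take

$$B=\operatorname{diag}(c,\sigma_*),\qquad d^0=\left(\sqrt{r_*^2-\sigma_*^2},\ \sqrt{c^2-r_*^2}\right).$$

The computed ratio is $r_*$. By (3), the cycle multiplies each coordinate by $\pm\rho$, so the next ratio is again $r_*$. □

## 3. Optimal Acceleration

Let $C_m$ be the Chebyshev polynomial of degree $m$. Denote by **(C)** the rule of type (S) with

$$\kappa_j=\frac{\cos^2((2j-1)\pi/4m)}{\cos^2(\pi/4m)}.$$

Its polynomial is a Chebyshev polynomial scaled so that its largest zero is the observed ratio.

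Tuning Chebyshev acceleration by ratios of norms is a classical idea [Hageman and Young, 1981]. The adaptive procedures there refine an estimate of the endpoint $c$. Rule (C) keeps no estimate between cycles. Like (1), it solves an affine problem in one cycle when the error is an eigenvector with nonnegative eigenvalue.

For comparison, fix a diagonal $B$. A *restarted extrapolation of length $m$* will mean a map of errors $e=x-w$ of the form

$$\Phi(e)=p_e(B)e,\qquad \deg p_e\le m,\qquad p_e(1)=1,$$

which is continuous, is positively homogeneous, and commutes with changes of sign of the coordinates. The polynomial may depend on $c$ and on $B$. Every ratio rule is of this kind. The lower bound below adapts the proof of Perron's theorem by Brouwer's fixed point theorem.

**Theorem 2** *Let $m\ge2$, $0<c<1$, and $\rho_m(c)=1/C_m(2/c-1)$.*

1. *For rule (C), the factor in Theorem 1 is $\rho_m(c)$.*
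2. *Let $B=\operatorname{diag}(\sigma_0,\dots,\sigma_m)$ with $\sigma_i=c\cos^2(i\pi/2m)$. For every restarted extrapolation of length $m$ there are $e\ne0$ and $\lambda\ge\rho_m(c)$ such that $|\Phi^k(e)|=\lambda^k|e|$ for all $k$.*
3. *In part 2, $\lambda>\rho_m(c)$ can be achieved if all the $p_e$ lie in a closed set of polynomials not containing $p^*(\sigma)=C_m(2\sigma/c-1)/C_m(2/c-1)$.*

Proof: At $r=c\cos^2(\pi/4m)$, rule (C) has $p_r=p^*$. Hence $M(r)=p_r(c)=\rho_m$. This $r$ is therefore $r_*$, which proves part 1.

Let $\ell_i$ be the Lagrange polynomials for the points $\sigma_i$. The sign of $\ell_i(1)$ is $(-1)^i$, and $p^*(\sigma_i)=(-1)^i\rho_m$. Thus $\sum|\ell_i(1)|=1/\rho_m$. Any $p$ of degree at most $m$ with $p(1)=1$ satisfies $\sum\ell_i(1)p(\sigma_i)=1$. It follows that $\max_i|p(\sigma_i)|\ge\rho_m$, with equality only for $p^*$. Consequently

$$\lambda_0=\inf_{e\neq0}\max_i|p_e(\sigma_i)|\ge\rho_m.$$

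The inequality is strict under the hypothesis of part 3, since $\max_i|p(\sigma_i)|$ is a norm on these polynomials.

For $\eta>0$, map the simplex $\{e_i\ge0,\ \sum e_i=1\}$ to itself by normalizing the vector with coordinates $|\Phi_i(e)|+\eta$. At a fixed point,

$$|p_e(\sigma_i)|\,e_i+\eta=\lambda_\eta e_i\qquad\text{for all } i.$$

Every $e_i$ is then positive, and $\lambda_\eta>\max_i|p_e(\sigma_i)|\ge\lambda_0$. Letting $\eta\to0$ along a subsequence gives $e$ in the simplex and $\lambda\ge\lambda_0$ with $|\Phi_i(e)|=\lambda e_i$ for all $i$. Homogeneity and the sign symmetries now give $|\Phi^k(e)|=\lambda^k|e|$. □

Remark: Part 3 applies to restarted reduced rank extrapolation, minimal polynomial extrapolation and undamped Anderson acceleration, each with $m$ evaluations per cycle. Their polynomials have the form $g(\sigma)$ or $\sigma g(\sigma)$ with $\deg g\le m-1$, whereas $p^*$ has degree $m$ and $p^*(0)\ne0$.

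To check continuity, recall that $g$ minimizes a Euclidean or energy norm of $g(B)d$ subject to $g(1)=1$ [Sidi, 2017]. Where $d$ has at least $m-1$ nonzero coordinates, $g(B)d$ is given by a projection of constant rank. At any other $d$ it vanishes, and by minimality it is small nearby.

Part 3 also applies to the basic squared extrapolations of [Varadhan and Roland, 2008], whose quadratic polynomials are perfect squares. For every $c$, each of these methods therefore has a strictly larger worst-case factor than (C) with the same number of evaluations.

For $m=2$, the difference between (C) and (1) is a single weight. With $\Delta^0=G(x)-x$ and $\Delta^1=G^2(x)-G(x)$, consider

$$G^2(x)+\frac r{1-r}\left(\Delta^1+\omega(\Delta^1-r\Delta^0)\right).\tag{8}$$

The nodes are $r$ and $\omega r/(1+\omega r)$. Lyusternik's formula has $\omega=0$ and Hamaker's has $\omega=1$. Rule (C) has $\omega=\kappa/(1-\kappa r)$ with $\kappa=3-2\sqrt2$, a weight between $0.17$ and $0.21$.

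## 4. Maximizing

Let $P$ be the orthogonal projection onto $w^\perp$, and let $N(y)=y/|y|$. For $|y|\le\frac12$,

$$N(w+y)=w+Py+O(|y|^2)\tag{9}$$

with an absolute constant. For $x\in S^{n-1}$, the error $e=x-w$ satisfies $w^te=-|e|^2/2$.

**Proposition 1** *Let $G$ map a neighborhood of $w$ in $S^{n-1}$ into $S^{n-1}$, with*

$$G(x)-w=Be+O(|e|^2),\tag{10}$$

*where $B$ is symmetric, $Bw=0$ and $\|B\|\le c<1$. Put $d=(B-I)e$ and $r=|Bd|/|d|$. For $0<|e|\le\eta(1-c)^2$, a cycle of a ratio rule is defined and produces the error*

$$p_r(B)e+O\left((1-c)^{-3}|e|^2\right).\tag{11}$$

*Here $\eta>0$ and the implied constant depend only on the rule and on the constant and radius in (10).*

Proof: By induction, $G^j(x)-w=B^je+O(|e|^2)$ for $j\le m$. The first two differences are therefore $d+O(|e|^2)$ and $Bd+O(|e|^2)$. Since $|d|\ge(1-c)|e|$, the computed ratio is $\tilde r=r+O(|e|/(1-c))$. For small $\eta$ it is at most $(1+c)/2$.

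On $[0,(1+c)/2]$ the coefficients $a_j$ are $O((1-c)^{-1})$ and their derivatives are $O((1-c)^{-2})$. Hence

$$y=\sum_ja_j(\tilde r)(G^j(x)-w)=p_r(B)e+O\left((1-c)^{-3}|e|^2\right),$$

and $|y|=O(|e|/(1-c))$. The new point is $N(w+y)$. The result follows from (9), because $(I-P)p_r(B)e=p_r(0)(w^te)w$. □

Since $b=(\mu I-A)w$, one has $\mu\ge|b|$. When $|b|>\lambda_1$, the next theorem thus applies with $c=\lambda_1/|b|$.

**Theorem 3** *Fix a ratio rule and $c_0\in(0,1)$, let $c\in[c_0,1)$, and apply the rule to $T$.*

1. *There is a $K_2$, depending only on the rule and $c_0$, such that if $\lambda_1/\mu\le c$ and $|x^0-w|\le(1-c)^{K_2}$, then*
$$|x^k-w|\le(1-c)^{-K_2}\rho(c)^k\,|x^0-w|\qquad\text{for all }k.$$
2. *For every $\gamma<\rho(c)$ there is a problem with $n=3$ and $\lambda_1/|b|\le c$ having an orbit $x^k\to w$ with $\lim|x^k-w|^{1/k}>\gamma$.*

Proof: Since $T(x)=N(w+Ae/\mu)$, equation (9) gives (10) with $B=PAP/\mu$, and with absolute constant and radius. The spectrum of $B$ lies in $[0,c]$. By (11), a cycle replaces $d=(B-I)e$ by

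$$p_r(B)d+O\left((1-c)^{-5}|d|^2\right).$$

Both factors in (7) are at least $\delta$. Estimating the remainder by (6) and then using (5) yields

$$V(d^{k+1})\le\rho\left(1+D(1-c)^{-K-5}|d^k|\right)V(d^k),$$

where $D$ depends only on the rule and $c_0$.

As long as the product of the factors in parentheses is at most $2$,

$$|d^k|\le2(1-c)^{-K}\rho^k|d^0|.$$

Because $1-\rho\ge1-c$, the product including the next factor is then at most

$$\exp\left(2D(1-c)^{-2K-6}|d^0|\right).$$

If $|x^0-w|$ is at most a sufficiently small constant times $(1-c)^{2K+6}$, this is again at most $2$, and the iterates remain in the range of Proposition 1. By induction, $|x^k-w|\le2(1-c)^{-K-1}\rho^k|x^0-w|$. Constant factors can be absorbed into powers of $1-c$, since $c\ge c_0$. This proves part 1.

For part 2, choose $c'<c$ with $\rho(c')>\gamma$. There are numbers $0<\sigma<r_0<c'$ with

$$|p_{r_0}(\sigma)|=p_{r_0}(c')=\rho'>\gamma.$$

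Indeed, if the point $\sigma_*$ in the proof of Theorem 1 (for $c'$) is positive, take $\sigma=\sigma_*$ and $r_0=r_*$. If it is zero, then $|p_r(0)|-p_r(c')$ changes sign strictly at $r_*$, and a small $\sigma>0$ gives a nearby root $r_0$.

Let $A=\operatorname{diag}(c',\sigma,a)$ and $b=(0,0,1-a)$, with $a>0$ small. Then $\lambda_1/|b|\le c$, $w=(0,0,1)$, $\mu=1$ and $B=\operatorname{diag}(c',\sigma,0)$. Write

$$x=\left(y,\ yz,\ \sqrt{1-y^2-y^2z^2}\right).$$

The differences $T(x)-x$ and $T^2(x)-T(x)$ are $y$ times smooth functions of $(y,z)$ that do not vanish at $y=0$. The computed ratio therefore extends smoothly to $y=0$. It equals $r_0$ at $(0,\pm z_0)$ for some $z_0>0$.

Near these two points the cycle is a smooth map of $(y,z)$, and it multiplies $y$ by a factor close to $\rho'$. Its square fixes $(0,z_0)$ and preserves the line $y=0$. The eigenvalues there are $\rho'^2$ and a number $\zeta$ belonging to that line.

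If $|\zeta|<1$, the fixed point attracts a neighborhood. If $|\zeta|\ge1$, the strong stable manifold theorem [Shub, 1987] provides a curve of points converging to it, tangent to the eigenvector for $\rho'^2$ and hence transverse to $y=0$. In either case some orbit with $y\ne0$ converges to the fixed point. Along this orbit, $|x^k-w|^{1/k}\to\rho'$. □

Remark: The restriction to starting points near $w$ cannot be removed for (1), even for the customary start $b/|b|$. Let $A=\operatorname{diag}(3,1)$ and $b=(\epsilon,1)$. For $\epsilon=0$, the start $(0,1)$ is a local minimizer of $f$, and a fixed point of $T$ with derivative $\sigma=3/2$. This fixed point persists for small $\epsilon$. Near it the ratio is $\sigma+O(|e|)$, so a cycle produces an error $O(|e|^2)$, uniformly in $\epsilon$. For all small $\epsilon$, repeated use of (1) from $b/|b|$ therefore converges to a local minimizer.

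## 5. Minimization

The minimization step of [Hamaker, 2009], with its mollifier written $h>0$, is

$$R(x)=N\left(x-h\,\frac{\nabla f(x)^t\nabla f(x)}{\nabla f(x)^tA\nabla f(x)}\,\nabla f(x)\right).$$

Its derivative can have negative eigenvalues, whose sign a ratio of norms does not detect. Put $s_0=(\sqrt3-1)/2$.

**Theorem 4** *Let $G$ satisfy the hypotheses of Proposition 1, let $\sigma_{\min}$ be the least eigenvalue of $B$, and apply rule (H).*

1. *If $\sigma_{\min}>-s_0$, the iterates converge linearly to $w$ from all sufficiently close starting points.*
2. *If $\sigma_{\min}<-s_0$, there are starting points arbitrarily close to $w$ whose iterates leave a fixed neighborhood of $w$.*

Proof: Let $0\le r\le|\sigma|<1$. If $\sigma\ge0$, then $0\le p_r(\sigma)\le\sigma^2$. If $\sigma=-s<0$, then

$$0<p_r(-s)=\frac{(s+r)(s+r+rs)}{1-r}\le p_s(-s)=1+\frac{(s+1)(2s^2+2s-1)}{1-s}.$$

The right side is less than $1$ for $s<s_0$ and greater than $1$ for $s>s_0$.

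In case 1, compactness gives $q>1$ and $P_+\in(0,1)$ such that $|p_r(\sigma_i)|\le P_+$ whenever $r\in[0,c]$ and $1-\sigma_i^2\le q^2(1-r^2)$. All the values $p_r(\sigma_i)$ are bounded. For large $K$, Lemma 2 then gives $\|p_r(B)d\|_+\le P_+\|d\|_+$. The remainder in (11) is quadratic, so near $w$ each cycle reduces this norm by a fixed factor.

In case 2, let $s=-\sigma_{\min}$ and $\Lambda=p_s(-s)>1$. The quadratic $p_s$ is convex, equals $1$ at $1$, and has minimum greater than $-p_s(0)>-\Lambda$. Thus $|p_s(\sigma_i)|<\Lambda$ for every eigenvalue $\sigma_i\ne-s$.

Split $e=e'+e''$ along the eigenspace of $-s$ and its orthogonal complement. In a sufficiently narrow cone $|e''|\le\epsilon|e'|$, the ratio $r$ is close to $s$. So there are constants $\Lambda_1>\max(1,\Lambda_2)$ such that, throughout the cone, $p_r(-s)\ge\Lambda_1$ and $|p_r(\sigma_i)|\le\Lambda_2$ for $\sigma_i\ne-s$.

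By (11), within a fixed small neighborhood of $w$ the cone is invariant and $|e'|$ grows by a fixed factor greater than $1$. The cone contains errors of points of the sphere arbitrarily close to $w$. □

To apply this to $R$, let $v$ be the minimizer, with $Av+b=\nu v$, and suppose that $\nu<0$. Put $\alpha=v^tAv$, and let $\xi$ be the largest eigenvalue of the compression of $A$ to $v^\perp$. The map $R$ is smooth near $v$. By Proposition 2 of [Hamaker, 2009], it satisfies (10) at $v$ with

$$B=\frac{P(\alpha I-hA)P}{\alpha-h\nu},$$

where $P$ now projects onto $v^\perp$.

Assume that $h(\xi+\nu)<2\alpha$. Then $\|B\|<1$, so $R$ itself converges locally. Theorem 4 shows that its extrapolation by (1) converges locally if

$$h(\xi+s_0\nu)<(1+s_0)\alpha,$$

and is unstable if this inequality is strictly reversed. In particular, when $\xi+s_0\nu>0$, there is an interval of mollifiers for which (1) destabilizes a convergent iteration.

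## 6. Numerical Values

Table 1 evaluates the closed forms for $m=2$. For Lyusternik's formula, $M(r)=r^2/(4(1-r))$, and (3) gives

$$\rho(c)=\frac{(3-2\sqrt2)c^2}{1-2(\sqrt2-1)c}.$$

For rule (C), $\rho_2(c)=c^2/(c^2-8c+8)$. The last column is the limit of $\log\rho/\log c^2$ as $c\to1$, which equals $\rho'(1)/2$. It is the factor by which the worst-case number of evaluations per digit is reduced.

| rule | $c=0.1$ | $c=0.5$ | $c=0.9$ | $c=0.99$ | limiting gain |
|---|---|---|---|---|---|
| two plain steps | 0.01000 | 0.2500 | 0.8100 | 0.9801 | $1$ |
| Hamaker | 0.00277 | 0.1096 | 0.6589 | 0.9586 | $(2+\sqrt5)/2$ |
| Lyusternik | 0.00187 | 0.0732 | 0.5462 | 0.9350 | $2+\sqrt2$ |
| (C) | 0.00139 | 0.0588 | 0.5031 | 0.9245 | $4$ |

Table 1. Exact worst-case factors per cycle of two evaluations.

For general $m$, the limiting gain of (C) over $m$ plain steps is $2m$.

## 7. Conclusion

Whenever $\mu>\lambda_1$, the extrapolation (1) converges locally and improves the worst-case factor of the normalized gradient iteration, by exactly the amount given in (4). Reducing the weight $\omega$ in (8) gives a formula of the same cost whose factor is optimal among the restarted extrapolations of Section 3.

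That comparison excludes methods that carry information between cycles, such as the Lanczos method, which can be faster. The results concern the worst case in exact arithmetic, and the exponents $K_1$ and $K_2$ have not been optimized. The rate from a typical starting point may be better and is not determined here.
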